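# Minimum distance estimation in linear errors-in-variables regression models: minimax constants and rates when validation data are scarce

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a minimum distance estimator of the slope in the linear errors-in-variables model from $n$ primary and $N$ external validation observations. The covariate and the two errors are assumed to be independent, and the covariate to have a finite nonsingular covariance matrix. Under these assumptions alone, the estimator has a centered, possibly degenerate, normal limit at rate $\min(n,N)^{1/2}$, in every dimension and for every limit of $n/N$ in $[0,\infty]$. Under conditions on the zeros of the characteristic functions of the covariate and the measurement error, it is locally asymptotically minimax for each linear function of the slope. This includes the case $n/N\to\infty$, where the optimal covariance does not depend on the regression error law and has a closed form for one covariate. We also find the minimax rate for one covariate under moment bounds, when $N\ll n\le N^{O(1)}$ and the measurement error has a bounded density and a characteristic function of modulus at least $c(1+|u|)^{-\beta}$. For $1<\beta<5/2$ the rate is $N^{-1/2}\{\log(n/N)\}^{-(5-2\beta)/4}$, and the same estimator attains it without knowing $\beta$.

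*Keywords:* Empirical characteristic function, local asymptotic minimaxity, validation data.

## 1. Introduction

Geng and Koul, henceforth GK, introduce weighted empirical minimum distance (m.d.) estimators in the errors-in-variables (EIVs) model $Y=\theta'X+\varepsilon$, $Z=X+U$. Their class contains analogs of the Hodges–Lehmann (H-L) and least absolute deviation (LAD) estimators. Their Theorem 2.1 gives asymptotic normality when the laws of $X$ and $U$ are known. Their Theorems 3.1 and 3.2 treat $n$ primary and $N$ validation observations, for $\lambda=\lim n/N$ finite and infinite, respectively. These results require symmetry of $\varepsilon$ and conditional symmetry of $U-E(U|Z)$ given $Z$. The last two also require smooth densities and trimming, and their bandwidth conditions allow at most three covariates when $\lambda>0$.

Validation data are used by Carroll and Wand (1991) and Lee and Sepanski (1995), and Chen, Hong and Tarozzi (2008) obtain efficiency bounds for moment models with samples of comparable sizes. Zhao, Liu and Wang (2026) use external replicates, again with comparable sample sizes. Without auxiliary data, root-$n$ estimators are given by Spiegelman (1979), Nghiem, Byrd and Potgieter (2020) and Ben-Moshe (2021), and efficient ones for normal errors by Bickel and Ritov (1987). Unless the error variances are restricted, these methods need a non-normal covariate, in line with Reiersøl (1950). To our knowledge, the best accuracy obtainable from a small validation sample and a large primary sample that may fail to identify $\theta$ has not been determined.

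Section 2 defines one m.d. estimator for all $\lambda\in[0,\infty]$. Its asymptotic normality needs no symmetry, no densities and no moments of $\varepsilon$ or $U$. Section 3 shows that it is locally asymptotically minimax, under conditions on the zeros of the characteristic functions of $X$ and $U$. The main case is $\lambda=\infty$. A tangent space calculation does not settle this case, because a sufficiently large primary sample detects the second order effect of a perturbation of size $N^{-1/2}$. We construct nearly least favorable paths along which the law of $(Y,Z)$ is exactly constant. Section 4 takes one covariate and $n$ polynomial in $N$. It shows that rough measurement errors allow a rate faster than the $N^{-1/2}$ of GK's Theorem 3.2, even for normal $X$, and finds that rate. The longer proofs are in the Appendix.

Several tools are borrowed. Efficient estimation through a growing set of moment or characteristic function equations appears in Feuerverger and McDunnough (1981) and Newey (1988), and regularized weighting in Carrasco and Florens (2000). The transfer of a normal component between the covariate and the errors is due to Reiersøl (1950); Ben-Moshe (2021) develops it for several covariates through second derivatives of log characteristic functions. The lower bound in Section 4 uses Fourier perturbations of the kind found in Fan (1991) and Butucea and Matias (2005).

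## 2. An m.d. estimator that needs no symmetry

Consider the model
$$Y=\theta'X+\varepsilon,\qquad Z=X+U,\qquad X,U,\varepsilon\text{ independent},\qquad E\|X\|^2<\infty, \tag{2.1}$$
with $\theta\in\mathbb R^p$ and parameter $P=(\theta,F_\varepsilon,F_X,F_U)$. The *general model* imposes nothing else. In particular, the locations of $\varepsilon$ and $U$ are unspecified. The *symmetric model* adds that $\varepsilon$ is symmetric around 0. Our results apply to both. We assume that the true $P$ satisfies
$$\operatorname{Cov}(X)\text{ is nonsingular; in the symmetric model, nonsingularity of }EXX'\text{ suffices.} \tag{2.2}$$
Write $P_n\to P$ if the slopes converge, the three laws converge weakly and $E\|X\|^2$ converges. This convergence is metrizable.

We observe $n$ i.i.d. copies of $(Y,Z)$ and, independently, $N$ i.i.d. copies of $(X,Z)$, hence of $(X,U)$. The value $N=\infty$ means that $F_X$ and $F_U$ are known. All limits are taken as $m:=n\wedge N\to\infty$ and $n/N\to\lambda\in[0,\infty]$. Put $\pi_0=\lim m/n$ and $\pi_1=\lim m/N$.

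Let $\varphi_\varepsilon,\varphi_X,\varphi_U,\Phi$ be the characteristic functions (c.f.'s) of $\varepsilon,X,U,(Y,Z)$, and let
$$B_t(s,u)=\varphi_X(st+u)\varphi_U(u),\qquad B=B_\theta .$$
Then $\Phi(s,u)=\varphi_\varepsilon(s)B(s,u)$. Hence
$$\Phi(s,u)B_t(s,\bar u)-\Phi(s,\bar u)B_t(s,u),\qquad s\in\mathbb R,\quad u,\bar u\in\mathbb R^p, \tag{2.3}$$
vanishes at $t=\theta$. In the symmetric model, so does
$$\operatorname{Im}\{\Phi(s,u)B_t(-s,-u)\}. \tag{2.4}$$

At level $q=1,2,\dots$, let each coordinate of $(s,u,\bar u)$ range over $2^{-q}\mathbb Z\cap[-q,q]$. List the real and imaginary parts of (2.3), and in the symmetric model also (2.4), level by level as $H_1(t),H_2(t),\dots$. Let $k(q)$ be the number of functions listed up to level $q$. Take the largest $q$ with $k(q)\le m^{1/20}$, or $q=1$ if there is none, and put $k=k(q)$. Thus $k\asymp m^{1/20}$ and $q\asymp\log m$.

Let $d_j=\nabla H_j(\theta)$. Each factor in $H_j(\theta)$ is the expectation of a complex exponential. Replace one factor at a time by the centered exponential and add the results. This gives the influence function
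$$g_j(Y,Z)+g_j^X(X)+g_j^U(U),$$
whose three terms collect the replacements in $\Phi,\varphi_X,\varphi_U$. They are centered and bounded uniformly in $j$ and $P$. Define the infinite matrix
$$V=\pi_0\operatorname{Cov}(g)+\pi_1\{\operatorname{Cov}(g^X)+\operatorname{Cov}(g^U)\}. \tag{2.5}$$

Let $\widehat H_j$ be $H_j$ computed from the empirical c.f.'s, using the true $\varphi_X,\varphi_U$ if $N=\infty$, and let $\widehat H=(\widehat H_1,\dots,\widehat H_k)'$. Choose a measurable minimizer
$$\widetilde\theta\in\operatorname*{argmin}_{t\in\mathbb R^p}\Big\{\sum_{j\le k}2^{-j}\widehat H_j(t)^2+\|t\|^2/m\Big\}.$$
Let $\widehat D$ be the Jacobian of $\widehat H$ at $\widetilde\theta$. Let $\widehat V\ge0$ be the leading $k\times k$ block of (2.5), computed from the empirical laws at $\widetilde\theta$ with weights $m/n$ and $m/N$. Our estimator is
$$\widehat\theta=\widetilde\theta-\widehat\Omega\widehat D'\widehat W\widehat H(\widetilde\theta),\qquad \widehat W=(\widehat V+I/k)^{-1},\qquad \widehat\Omega=(\widehat D'\widehat W\widehat D)^{-1}, \tag{2.6}$$
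with $\widehat\Omega=0$ if the inverse does not exist. It minimizes the distance $\widehat H(t)'\widehat W\widehat H(t)$ after $\widehat H$ is linearized at $\widetilde\theta$.

**Lemma 2.1.** *Assume (2.1) and (2.2). If $H_j(t)=0$ for all $j$, then $t=\theta$. If $d_j'v=0$ for all $j$, then $v=0$.*

**Proof.** By continuity, either hypothesis extends to all real frequencies. Near the origin, $\ell=\log\varphi_X$ is twice continuously differentiable and
$$\log(\Phi/B_t)-\log\varphi_\varepsilon(s)=\ell(s\theta+u)-\ell(st+u).$$
Under the first hypothesis this function is free of $u$, and it is real in the symmetric model; put $v=t-\theta$. Under the second, the same holds for its directional derivative $-s\,v'\nabla\ell(s\theta+u)$. In both cases, differentiating in $s$ and $u$ at the origin gives $\operatorname{Cov}(X)v=0$. In the symmetric model, differentiating the imaginary part in $s$ also gives $v'EX=0$. Hence $v=0$. □

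Let $D^{(l)}$ have rows $d_1',\dots,d_l'$, and let $V^{(l)}$ be the leading $l\times l$ block of $V$. For large $l$, $D^{(l)}$ has rank $p$, and the Gauss–Markov theorem gives
$$a'\{D^{(l)\prime}(V^{(l)}+I/l)^{-1}D^{(l)}\}^{-1}a=\min\{c'V^{(l)}c+\|c\|^2/l:\ D^{(l)\prime}c=a\}. \tag{2.7}$$
The matrices on the left therefore decrease to a limit $\Sigma_\lambda\ge0$ satisfying
$$a'\Sigma_\lambda a=\inf\Big\{c'Vc:\ c\text{ finitely supported},\ \sum_jc_jd_j=a\Big\}. \tag{2.8}$$

For a sequence $P_n$ with slopes $\theta_n$, let $D_n,V_n$ be $D^{(k)},V^{(k)}$ computed at $P_n$ with weights $m/n,m/N$. Put
$$W_n=(V_n+I/k)^{-1},\qquad \Omega_n=(D_n'W_nD_n)^{-1},\qquad C_n=W_nD_n\Omega_n.$$
Let $\bar g\in\mathbb R^k$ be the primary sample mean of $g$ plus the validation sample mean of $g^X+g^U$, the latter being zero if $N=\infty$. Then $\operatorname{Cov}(\bar g)=V_n/m$.

**Lemma 2.2.** *Let $P_n\to P$, where $P$ satisfies (2.2). Then $\limsup a'\Omega_na\le a'\Sigma_\lambda a$ for all $a$. Under $P_n$,*
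$$\widehat\Omega-\Omega_n\to_p0,\qquad \widehat\theta-\theta_n=-C_n'\bar g+O_p(m^{-11/20}).$$

**Theorem 2.1.** *Assume (2.1) and (2.2). For every $\lambda\in[0,\infty]$,*
$$m^{1/2}(\widehat\theta-\theta)\to_D\mathcal N_p(0,\Sigma_\lambda),\qquad\widehat\Omega\to_p\Sigma_\lambda .$$
*Under any $P_n\to P$, every subsequence of $m^{1/2}(\widehat\theta-\theta_n)$ has a further subsequence converging in law to some $\mathcal N_p(0,S)$ with $S\le\Sigma_\lambda$.*

**Proof.** Lemma 2.2 is proved in the Appendix. The covariance of $m^{1/2}C_n'\bar g$ is
$$S_n=C_n'V_nC_n=\Omega_n-C_n'C_n/k.$$
Thus $S_n\le\Omega_n$ and $\|C_n\|=O(k^{1/2})$. The independent summands of $m^{1/2}C_n'\bar g$ are uniformly $O(km^{-1/2})=o(1)$, so Lindeberg's theorem gives the last assertion. If $P_n\equiv P$, then $V_n\ge(1-o(1))V^{(k)}$. Since $D_n'C_n=I$, (2.8) gives $S_n\ge(1-o(1))\Sigma_\lambda$. Hence both $S_n$ and $\Omega_n$ tend to $\Sigma_\lambda$. □

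## 3. Optimality with validation data

Let $\xi$ be standard normal. We call $\widehat\theta$ *locally asymptotically minimax* at $P$ if, for every $a\in\mathbb R^p$ and every bounded, continuous, even loss $\mathcal L\ge0$ that is nondecreasing on $[0,\infty)$,
$$\begin{aligned}&\lim_{\mathcal U\downarrow P}\liminf\ \inf_T\sup_{P^*\in\mathcal U}E_{P^*}\mathcal L\big(m^{1/2}(T-a'\theta^*)\big)\\&\quad=\lim_{\mathcal U\downarrow P}\limsup\ \sup_{P^*\in\mathcal U}E_{P^*}\mathcal L\big(m^{1/2}a'(\widehat\theta-\theta^*)\big)=E\mathcal L\big((a'\Sigma_\lambda a)^{1/2}\xi\big).\end{aligned} \tag{3.1}$$
Here $T$ ranges over all estimators and $\theta^*$ is the slope of $P^*$. The open balls $\mathcal U$ lie in the model under consideration and shrink after the sample sizes have grown. Theorem 2.1 and a diagonal argument show that the second expression is at most the third. Only the lower bound remains to be proved.

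**Theorem 3.1.** $(0\le\lambda<\infty)$. *Assume (2.1), (2.2) and*
$$\text{for every }s\text{ there is a }u\text{ with }B(s,u)\ne0. \tag{3.2}$$
*Then $\widehat\theta$ is locally asymptotically minimax at $P$.*

Condition (3.2) holds if either $\varphi_X$ or $\varphi_U$ has a nowhere dense zero set.

**Corollary 3.1.** *In the symmetric model with $F_X,F_U$ known, assume (2.2), (3.2) and the hypotheses of GK's Theorem 2.1. Suppose that $\varepsilon$ has a bounded continuous density, and that their integrating measure $G$ has a bounded continuous density or is the point mass at 0. Then $\Sigma_0$ is no larger than the asymptotic covariance matrix of their estimator. This covers their H-L and LAD estimators.*

For a signed measure $\nu$ and a law $F$, let $\widehat\nu(u)=\int e^{iu'x}d\nu(x)$ and $\|\nu\|_F^2=\int(d\nu/dF)^2dF$. The norm is infinite unless $\nu\ll F$. Suppose $\varphi_X$ has no zeros, and let $\ell$ be its continuous logarithm with $\ell(0)=0$. Call a pair $(v,b)$, with $v\in\mathbb R^p$ and $b:\mathbb R^p\to\mathbb C$, *admissible* if the following hold.

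1. $b(0)=0$, $b\varphi_X=\widehat\nu_X$ and $-b\varphi_U=\widehat\nu_U$, for signed measures with $\|\nu_X\|_{F_X}^2+\|\nu_U\|_{F_U}^2\le1$.
2. $v'(\nabla^2\ell)\theta$ is constant on $\mathbb R^p$.
3. $\theta'\nabla b+v'\nabla\ell$ is constant on $\mathbb R^p$, and is zero in the symmetric model.

**Theorem 3.2.** $(\lambda=\infty)$. *Assume (2.1), that $\operatorname{Cov}(X)$ is nonsingular, that $\varphi_X$ has no zeros, and that the zero set of $\varphi_U$ is nowhere dense. Then $\widehat\theta$ is locally asymptotically minimax at $P$, however fast $n/N$ grows. Moreover,*
$$a'\Sigma_\infty a=\max\{(a'v)^2:\ (v,b)\text{ admissible}\}, \tag{3.3}$$
*which does not depend on $F_\varepsilon$.*

**Example 3.1.** Take $p=1$ in Theorem 3.2. If $\theta=0$ or $X$ is not normal, conditions 2 and 3 force $v=0$, so $\Sigma_\infty=0$. If $\theta\ne0$ and $X\sim\mathcal N(\mu_X,\sigma_X^2)$, condition 3 gives
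$$b(w)=(v/\theta)(\sigma_X^2w^2/2+i\tau w).$$
Here $\tau\in\mathbb R$ is free in the general model and equals $-\mu_X$ in the symmetric model. Computing the two norms yields
$$\Sigma_\infty=\theta^2\Big/\inf_\tau\Big\{\frac12+\frac{\tau^2}{\sigma_X^2}+\int\frac{(\sigma_X^2f_U''/2+\tau f_U')^2}{f_U}\Big\}, \tag{3.4}$$
with the infimum over the allowed $\tau$. The derivatives are distributional, and the integral stands for the squared norm $\|\cdot\|_{F_U}^2$, taken to be infinite if $\sigma_X^2f_U''/2+\tau f_U'$ is not a signed measure.

**Asymptotic relative efficiency.** If also $U\sim\mathcal N(0,\sigma_U^2)$, then in the general model (3.4) equals $2\theta^2/(1+\sigma_X^4/\sigma_U^4)$. When $E\varepsilon^2<\infty$, bias corrected least squares with estimated $\sigma_U^2$ has asymptotic variance $2\theta^2\sigma_U^4/\sigma_X^4$ on the same scale. The relative efficiency of $\widehat\theta$ is therefore $1+\sigma_U^4/\sigma_X^4$.

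## 4. The minimax rate under rough measurement error

For Laplace measurement error, $f_U''$ has an atom and (3.4) is zero. Thus $\widehat\theta$ converges faster than $N^{-1/2}$ even for normal $X$. We now determine by how much.

Let $p=1$. In either model, let $\mathcal C(\beta,M)$ consist of all $P$ such that
$$|\theta|\le M,\qquad \operatorname{Var}X\ge1/M,\qquad E|X|^3+EU^2+E\log(1+|\varepsilon|)\le M,$$
$U$ has a density bounded by $M$, and $|\varphi_U(u)|\ge M^{-1}(1+|u|)^{-\beta}$ for all $u$. Put
$$L=\log(n/N),\qquad I_\beta(L)=\int_0^{\sqrt L}(1+u)^{4-2\beta}du,\qquad r_{n,N}=\{NI_\beta(L)\}^{-1/2}.$$

**Theorem 4.1.** *Let $\beta>1$ and let $M$ be sufficiently large, depending on $\beta$. Suppose $n/N\to\infty$ and $\log n=O(\log N)$. Then*
$$\lim_{K\to\infty}\limsup\sup_{P\in\mathcal C(\beta,M)}P(|\widehat\theta-\theta|>Kr_{n,N})=0, \tag{4.1}$$
*and, for some $c>0$,*
$$\liminf\ \inf_T\sup_{P\in\mathcal C(\beta,M)}P(|T-\theta|>cr_{n,N})>0. \tag{4.2}$$

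Explicitly,
$$r_{n,N}\asymp\begin{cases}N^{-1/2}L^{-(5-2\beta)/4},&1<\beta<5/2,\\ (N\log L)^{-1/2},&\beta=5/2,\\ N^{-1/2},&\beta>5/2.\end{cases}$$
Laplace errors have $\beta=2$. The estimator (2.6) uses neither $\beta$ nor $M$. The lower bound is proved with symmetric $U$, so the rate is unchanged if $EU=0$ is imposed.

## Appendix

Throughout, $C$ denotes a generic finite constant.

**Proof of Lemma 2.2.** For fixed $l$, the matrices $D^{(l)}$ and $V^{(l)}$ are continuous in $P$ and in the weights. For $k\ge l$, $a'\Omega_na$ is at most (2.7) evaluated at $P_n$ with weights $m/n,m/N$. Letting $m$ and then $l$ tend to infinity proves the first claim.

The empirical c.f.'s and the gradient of the empirical c.f. of $X$ have mean squared error at most $C/m$ at every frequency. Expanding the products gives, for $j\le k$,
$$E\widehat H_j(\theta_n)^2+E|\widehat H_j(\theta_n)-\bar g_j|\le C/m,\qquad E\|\nabla\widehat H_j(\theta_n)-d_j(P_n)\|^2\le Cq^2/m. \tag{A.1}$$
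Only the argument of $\varphi_X$ involves $t$. If $s_j$ is the value of $s$ in $H_j$, then $|s_j|\le q$ and
$$\sup_t\|\nabla^i\widehat H_j(t)\|\le|s_j|^iK_n,\qquad i=1,2, \tag{A.2}$$
for a single sequence $K_n=O_p(1)$.

The criterion defining $\widetilde\theta$ is $O_p(1/m)$ at $\theta_n$. Hence $\widetilde\theta=O_p(1)$, and $\widehat H_j(\widetilde\theta)=O_p(m^{-1/2})$ for each fixed $j$. By pointwise convergence and (A.2), $\widehat H_j\to H_j(\cdot\,;P)$ in probability, uniformly on compact sets. Lemma 2.1 now gives $\widetilde\theta\to_p\theta$. Fix $l$ such that $D^{(l)}$ has rank $p$. The first $l$ coordinates of $\widehat H(\widetilde\theta)-\widehat H(\theta_n)$ equal $(D^{(l)}+o_p(1))(\widetilde\theta-\theta_n)$. Therefore $\widetilde\theta-\theta_n=O_p(m^{-1/2})$.

The entries of $V_n$ are polynomials of bounded degree and coefficients in values of the c.f.'s. Their arguments depend on the slope only in $\varphi_X$, with coefficient at most $2q$. Since $q^4=O(k)$, the preceding bounds yield $\|D_n\|=O(k)$ and
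$$\|\widehat D-D_n\|=O_p(km^{-1/2}),\qquad\|\widehat V-V_n\|=O_p(k^2m^{-1/2}),$$
$$\widehat H(\widetilde\theta)=\bar g+\widehat D(\widetilde\theta-\theta_n)+O_p(k/m).$$
Put $\widehat C=\widehat W\widehat D\widehat\Omega$. Using $\|W_n\|,\|\widehat W\|\le k$ and $\Omega_n=O(1)$, we obtain in turn
$$\|\widehat W-W_n\|=O_p(k^4m^{-1/2}),\quad\|\widehat\Omega-\Omega_n\|=O_p(k^6m^{-1/2}),\quad\|\widehat C-C_n\|=O_p(k^8m^{-1/2}).$$
Finally, $\widehat C'\widehat D=I$ with probability tending to one, $C_n'C_n\le k\Omega_n$, and $\|\bar g\|=O_p((k/m)^{1/2})$. Thus $\widehat\theta-\theta_n=-C_n'\bar g+O_p(k^9/m)$. □

The lower bounds use three standard facts.

**(F1) Differentiable paths** (van der Vaart, 1998, Chapter 25). If $F_h$ is differentiable in quadratic mean (DQM) at $h=0$, its information is $\|\dot F\|_{F_0}^2$, where the signed measure $\dot F$ has as its transform the derivative of the c.f. Measurable maps preserve DQM. Applying the same map or convolution to $\nu$ and $F$ cannot increase $\|\nu\|_F$, and $\|\nu\|_F^2$ is jointly convex. For centered $l\in L_2(F)$, the *tilted path* $dF_h\propto(1+\tanh(hl))dF$ is DQM with score $l$.

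**(F2) Wiener's lemma** (Reiter and Stegeman, 2000, Chapter 1). Let $\mathcal W$ consist of the functions that agree near each point with the transform of a finite complex measure. It is an algebra, contains the smooth functions, and is closed under affine substitutions. Near any point where a member is nonzero, its reciprocal is such a transform. Each member agrees with a single transform on any compact set, and a compactly supported member is the transform of an integrable function.

**(F3) The Hájek–Le Cam bound** (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose a path in $\mathcal U$ has slope $\theta+hv$, and the experiments indexed by $h/m^{1/2}$ are locally asymptotically normal with information at most $I^*$. Then the lower limit of the minimax risk over $\mathcal U$ in (3.1) is at least $E\mathcal L(a'v\,\xi/\sqrt{I^*})$.

Let $\omega(x)\propto(\sin x/x)^4$ be a probability density, and put $\omega_\sigma(x)=\omega(x/\sigma)/\sigma$. It has finite variance, finite Fisher information and a compactly supported c.f. Let $Q$ be the law of $(Y,Z)$. Unsubscripted norms of $\nu,\nu_X,\nu_U$ refer to $Q,F_X,F_U$.

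Given $v$ and signed measures $\nu,\nu_X,\nu_U$ of total mass zero, write $w=s\theta+u$ and
$$\dot B(s,u)=\widehat\nu_X(w)\varphi_U(u)+\varphi_X(w)\widehat\nu_U(u)+s\,v'\nabla\varphi_X(w)\varphi_U(u),\qquad R=\widehat\nu-\varphi_\varepsilon\dot B.$$
By the product rule, the numbers
$$d_j'v+\int g_j\,d\nu+\int g_j^Xd\nu_X+\int g_j^Ud\nu_U \tag{A.3}$$
are the grid values of the real and imaginary parts of
$$R(s,u)B(s,\bar u)-R(s,\bar u)B(s,u), \tag{A.4}$$
together with those of $\operatorname{Im}(R\overline B)$ in the symmetric model.

**Lemma A.1.** *If $a'\Sigma_\lambda a>0$, there are $v,\nu,\nu_X,\nu_U$ such that $(a'v)^2=a'\Sigma_\lambda a$, (A.4) vanishes identically, $\operatorname{Im}(R\overline B)\equiv0$ in the symmetric model, and*
$$\|\nu\|^2/\pi_0+(\|\nu_X\|^2+\|\nu_U\|^2)/\pi_1\le1. \tag{A.5}$$
*If a weight is zero, the corresponding measures are zero and the term is omitted.*

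**Proof.** Take $v=\Sigma_\lambda a/(a'\Sigma_\lambda a)^{1/2}$. For $x=\sum c_jd_j$, the Cauchy–Schwarz inequality and (2.8) give $(v'x)^2\le x'\Sigma_\lambda x\le c'Vc$. Thus
$$\sum c_j(g_j,g_j^X,g_j^U)\mapsto-v'x$$
is a linear functional of norm at most one on a subspace of $L_2(\pi_0Q)\oplus L_2(\pi_1F_X)\oplus L_2(\pi_1F_U)$. Let $(l,l_X,l_U)$ be its Riesz representer in the closure of that subspace. Put $d\nu=\pi_0l\,dQ$, $d\nu_X=\pi_1l_XdF_X$ and $d\nu_U=\pi_1l_UdF_U$. Then (A.5) holds and (A.3) vanishes for all $j$. Continuity extends the identities to all frequencies. □

The lower bound in (3.1) is trivial if $a'\Sigma_\lambda a=0$. Otherwise take $v$ from Lemma A.1. By (F3), it suffices to find in every $\mathcal U$ paths with slope $\theta+hv$ whose information exceeds 1 by arbitrarily little.

**Proof of Theorem 3.1.** By (3.2) and Lemma A.1, $R(s,u)=\alpha(s)B(s,u)$ for some function $\alpha$. Locally $\alpha=R(\cdot,u)/B(\cdot,u)$ for a fixed $u$, so $\alpha\in\mathcal W$. Also $\alpha(0)=0$ and $\alpha(-s)=\overline{\alpha(s)}$, and $\alpha$ is real in the symmetric model.

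Choose a finite measure $\mu$ with $\widehat\mu=\alpha$ on the support of $\widehat\omega_\sigma$, and put $\psi=\mu*\omega_\sigma$. Then $\psi$ is real, integrates to zero, and is even in the symmetric model. Since $|\psi|\le|\mu|*\omega_\sigma$, there is a symmetric location mixture $r$ of $\omega_\sigma$ with $|\psi|\le Cr$.

For $0<\delta<1$ and small $|h|$, take the slope $\theta+hv$, the tilted paths with derivatives $\nu_X,\nu_U$, and the regression error density
$$f_h=(1-\delta)(F_\varepsilon*\omega_\sigma+h\psi)+\delta r .$$
The density $f_0$ has finite Fisher information, $\psi/f_0$ is bounded and $E\|X\|^2<\infty$. Hence the law of $(Y,X,U)$ is DQM, and so is that of $(Y,Z)$. At $h=0$, the c.f. of $(Y,Z)$ and its derivative are
$$(1-\delta)\widehat\omega_\sigma(s)\Phi+\delta\widehat r(s)B\qquad\text{and}\qquad(1-\delta)\widehat\omega_\sigma(s)\widehat\nu+\delta\widehat r(s)\dot B.$$
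By (F1), the information in one primary observation is at most $\|\nu\|^2+\delta I_r$. Here $I_r<\infty$ is the information when the error density is held at $r$, and it does not depend on $\delta$.

One validation observation has information $\|\nu_X\|^2+\|\nu_U\|^2$. If $\pi_1=0$, then $F_X$ and $F_U$ do not move. By (A.5), the total information is at most $1+\delta I_r/\pi_0$. Choosing first $\sigma$ and then $\delta$ small completes the proof. □

**Proof of Corollary 3.1.** Let $\bar x(z)=E(X|Z=z)$ and $X^\circ=X-\bar x(Z)$. Let $\kappa_z$ be the conditional density of $\varepsilon+\theta'X^\circ$, and put $\Gamma(x)=E\{\bar x(Z)\bar x(Z)'\kappa_Z(x)\}$. GK's covariance matrix is $E\phi\phi'$, where
$$\phi(y,z)=\Psi(y-\theta'\bar x(z))\bar x(z),\qquad\Psi(x)=\Big(\int\Gamma^2dG\Big)^{-1}\int_0^x\Gamma\,dG.$$
Suppose first that $G$ has a bounded continuous density. Then $\Psi$ is odd and bounded, with a bounded continuous derivative. Since $(\varepsilon,X^\circ)$ is symmetric given $Z$, the function $x\mapsto E\phi(x+\theta'X,Z)$ is odd, and
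$$E\{\partial_y\phi(Y,Z)X'\}=E\{\partial_y\phi(Y,Z)\bar x(Z)'\}=I.$$

Let $a'\Sigma_0a>0$. In the preceding proof, $\nu_X=\nu_U=0$ and $\widehat\omega_\sigma\widehat\nu=\widehat\psi B+\widehat\omega_\sigma\varphi_\varepsilon\dot B$. Convolving in $y$ and integrating by parts gives, for an independent $W\sim\omega$,
$$\int\phi\,d(\nu*\omega_\sigma)=\int\psi(x)E\phi(x+\theta'X,Z)dx+E\{\partial_y\phi(Y+\sigma W,Z)X'\}v.$$
The first term is zero because $\psi$ is even. Letting $\sigma\to0$ gives $\int\phi\,d\nu=v$. As $\|\nu\|\le1$, we obtain $a'\Sigma_0a=(a'v)^2\le E(a'\phi)^2$.

For the point mass, use centered normal $G$ with variance tending to zero. Then $E\phi\phi'$ tends to the LAD covariance $\frac14\Gamma(0)^{-1}E(\bar x\bar x')\Gamma(0)^{-1}$. □

**Proof of Theorem 3.2.**

*Step 1: formula (3.3).* Take the objects of Lemma A.1, where now $\nu=0$. Put $b=\widehat\nu_X/\varphi_X$ and $\eta=v'\nabla\ell$. By Cauchy–Schwarz, $|\nu_X|$ has a finite first moment. Hence $b$ is continuously differentiable and $b,\nabla b\in\mathcal W$.

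For small $s$, (A.4) with $\bar u=0$ gives $\dot B=\zeta(s)B$, where $\zeta(s)=\dot B(s,0)/B(s,0)$. We have $\zeta(0)=0$, and $\zeta$ is real in the symmetric model. Taking $s=0$ gives $\widehat\nu_U=-b\varphi_U$. Since $\varphi_U\ne0$ on a dense set,
$$b(w)-b(w-s\theta)+s\eta(w)=\zeta(s)\quad\text{for all }w. \tag{A.6}$$
Differentiation in $s$ gives $\theta'\nabla b(w-s\theta)+\eta(w)=\zeta'(s)$. Setting $s=0$ and then subtracting shows that $\eta(w)-\eta(w-s\theta)$ is free of $w$. Therefore
$$\theta'\nabla b+\eta=ic_0,\qquad\theta'\nabla\eta=-\rho,\qquad\rho:=v'\operatorname{Cov}(X)\theta. \tag{A.7}$$
Evaluation at the origin shows that $c_0$ is real, so $c_0=0$ in the symmetric model. Thus $(v,b)$ is admissible.

Conversely, an admissible pair satisfies (A.7), and hence (A.6) for all $s$ with $\zeta(s)=ic_0s-\rho s^2/2$. So (A.3) vanishes with $\nu=0$. Cauchy–Schwarz gives $(a'v)^2\le c'Vc$ whenever $\sum c_jd_j=a$. This proves (3.3).

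*Step 2: paths for $X$ and $\varepsilon$.* We may assume $v\neq0$, and then $\theta\ne0$ by (A.7). Choose $e\in\mathbb R^p$ with $e'\theta=1$, and with $e'v=0$ unless $v$ is parallel to $\theta$. Put $\gamma=e'v$ and $y=e'w$. Integrating (A.7) along $\theta$ gives
$$b(w)=-y\eta(w)+ic_0y-\rho y^2/2+b_0(w),\qquad b_0(w):=b(w-y\theta). \tag{A.8}$$
The function $b_0$ is constant along $\theta$.

Let $\omega_\sigma^\perp$ be the product of copies of $\omega_\sigma$ in orthonormal coordinates of $\theta^\perp$, and let $\kappa$ be its c.f. On $\theta^\perp$, both $b_0\kappa$ and its gradient are compactly supported members of $\mathcal W$. Hence $b_0\kappa=\widehat\psi$ for a real function $\psi$ on $\theta^\perp$ with
$$\int\psi=0,\qquad\int(1+\|x\|)|\psi(x)|dx<\infty.$$
The density $r\propto\omega_\sigma^\perp+|\psi|/(1+\|x\|)$ has a finite second moment, and $\int\psi^2/r<\infty$. Let $W_h\in\theta^\perp$ follow the tilted path through $(1-\delta)\omega_\sigma^\perp+\delta r$ with derivative $(1-\delta)\psi$. Denote its score by $l$ and its c.f. by $\chi_h$. If $p=1$, take $W_h=0$.

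For $\varsigma>0$ and small $|h|$, put $\varsigma_h^2=\varsigma^2(1+h\gamma)+h\rho$. Take
$$G_h\sim\mathcal N(hc_0,\varsigma_h^2),\qquad G_h^*\sim\mathcal N(-hc_0,2\varsigma^2-\varsigma_h^2),$$
with $X,\varepsilon,W_h,G_h,G_h^*$ independent. Define
$$\theta_h=\theta+hv,\qquad X_h=X+W_h+\frac{G_h-hv'(X+W_h)}{1+h\gamma}\,e,\qquad\varepsilon_h=\varepsilon+G_h^*.$$
In the symmetric model, $\varepsilon_h$ is symmetric. We have $\theta_h'X_h=\theta'X+G_h$. With $y_h=e'u/(1+h\gamma)$, the c.f. of $(\theta_h'X_h,X_h)$ is therefore
$$\varphi_X(s\theta+u-hy_hv)\,\chi_h(u-hy_hv)\exp\{ihc_0(s+y_h)-\varsigma_h^2(s+y_h)^2/2\}. \tag{A.9}$$
By (A.7),
$$\ell(s\theta+u-hy_hv)-\ell(u-hy_hv)=\ell(s\theta+u)-\ell(u)+shy_h\rho.$$
Consequently, for any independent measurement error $U_h$, the c.f. of a primary observation is
$$\varphi_\varepsilon(s)\exp\{\ell(s\theta+u)-\ell(u)-\varsigma^2s\,e'u-\varsigma^2s^2\}\,\varphi_{X_h}(u)\varphi_{U_h}(u). \tag{A.10}$$
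Only the last two factors depend on $h$.

*Step 3: the information in $X_h$.* Given $(X,W_h)$, the coefficient of $e$ in $X_h$ is normal. Consider the joint density of these three variables. Its first two $h$-derivatives, in $L_1$ of the normal coordinate, are continuous and bounded by $C(1+l^2+\|X\|^2+\|W_0\|^2)$. The squared $L_2$ norm of the derivative of its square root has the same bound. By dominated convergence, the law of $X_h$ is DQM and twice continuously differentiable in total variation.

By (A.8) and (A.9), the derivative of its c.f. at $h=0$ is
$$\dot\varphi(w)=\varphi_X(w)e^{-\varsigma^2y^2/2}\big[\chi_0\{b-b_0+\gamma\varsigma^2y^2/2\}+(1-\delta)b_0\kappa-y\,v'\nabla\chi_0\big]. \tag{A.11}$$
Split this according to $\chi_0=(1-\delta)\kappa+\delta\widehat r$. The part with weight $\delta$ is the derivative when the law of $W_h$ is held at $r$. It has finite information $I_r$, independent of $\delta$. The part with weight $1-\delta$ is
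$$\varphi_Xe^{-\varsigma^2y^2/2}\{\kappa b+\kappa\gamma\varsigma^2y^2/2-y\,v'\nabla\kappa\}.$$
With $W\sim\omega_\sigma^\perp$ and $X,W,\xi$ independent, its score is the conditional expectation of
$$\frac{d\nu_X}{dF_X}(X)+\frac\gamma2(1-\xi^2)-\frac{\xi\,v'W}{\varsigma} \tag{A.12}$$
given $X+W+\varsigma\xi e$.

We choose $\varsigma=\varsigma(\sigma)\to0$ so that the last two terms contribute $o(1)$ in $L_2$ as $\sigma\to0$. If $\gamma=0$, take $\varsigma=\sqrt\sigma$. Otherwise $v$ is parallel to $\theta$, so $v'W=0$, and (A.7) shows that $\theta'X$ is nondegenerate normal. Then $X+W$ has a Lebesgue density. By continuity of translation,
$$E(1-\xi^2\mid X+W+\varsigma\xi e)\to0\quad\text{in }L_1\text{ as }\varsigma\to0.$$
It is bounded in $L_4$, so it also tends to zero in $L_2$. A sufficiently small $\varsigma(\sigma)$ thus suffices.

Next choose $\delta=\delta(\sigma)\to0$ such that $\delta I_r\to0$ and $\delta\int\|x\|^2r\to0$. Then $E\|W_0\|^2\to0$, and by (F1) the information in $X_h$ is at most $\|\nu_X\|^2+o(1)$.

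*Step 4: a path for $U$.* Fix a small $\sigma_1>0$. Let $U^*$ have independent coordinates with density $\omega_{\sigma_1}$. Its c.f. is supported in a centered cube $\mathcal K$. For $f\in\mathcal W$, let $|f|_{\mathcal K}$ be the infimum of the total variations of measures whose transforms equal $f$ on $\mathcal K$. This is a Banach algebra norm on the restrictions to $\mathcal K$.

As $\sigma\to0$, the functions $\kappa-1$ and $\chi_0-1$ tend to zero in this norm. To see this, convolve with an integrable function whose transform is 1 on $\mathcal K$ and use continuity of translation. Also $|v'\nabla\chi_0|_{\mathcal K}\le E|v'W_0|\to0$. Hence $\varphi_{X_0}$ has no zeros on $\mathcal K$ for small $\sigma$, and (A.11) gives
$$-\dot\varphi/\varphi_{X_0}=-b+\widehat\mu^{\,*}\quad\text{on }\mathcal K,\qquad\|\mu^*\|_{TV}\to0. \tag{A.13}$$
The measure $\mu^*$ has total mass zero. By Hermitian symmetry it may be taken real.

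By (F2), choose a real finite measure $J$ with $\widehat J=1/\varphi_{X_0}$ on $\mathcal K$. For $|h|\le h_0$, with $h_0$ small, put
$$\Delta_h=J*(F_{X_h}-F_{X_0}),\qquad\mu_h=\sum_{j\ge1}(-\Delta_h)^{*j}/j .$$
This is a twice continuously differentiable curve of real measures of total mass zero, with $\mu_0=0$ and
$$\exp\widehat\mu_h=\varphi_{X_0}/\varphi_{X_h}\quad\text{on }\mathcal K.$$
Let $\bar\mu=|\dot\mu_0|+\int_{-h_0}^{h_0}|\ddot\mu_t|dt$. By Taylor's formula, both $|\mu_h|$ and $|\mu_h-h\dot\mu_0|$ are at most $|h|\bar\mu$.

Put $\Lambda=|\mu^*|+\delta_1\bar\mu$, where $\delta_1>0$ satisfies $\delta_1\bar\mu(\mathbb R^p)\le\sigma$. For small $|h|$, the measure $\Lambda+\mu_h$ is nonnegative. Let $\Pi_h$ be the sum of the points of a Poisson process with this intensity, and set
$$U_h=U+U^*+\Pi_h,$$
with independent summands. Then $\varphi_{X_h}\varphi_{U_h}=\varphi_{X_0}\varphi_{U_0}$ on $\mathcal K$, and both sides vanish off $\mathcal K$. By (A.10), the law of the primary sample does not depend on $h$.

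The density of $\mu_h-h\dot\mu_0$ with respect to $\Lambda$ is uniformly $O(|h|)$ and is $O(h^2)$ in $L_1$. It is therefore $o(h)$ in $L_2$. Thus the Poisson process is DQM, and so is $U_h$. By (A.13), the derivative of the c.f. of $U_h$ is
$$\varphi_{U^*}\varphi_{\Pi_0}(\widehat\nu_U+\varphi_U\widehat\mu^{\,*}).$$
The first term has norm at most $\|\nu_U\|$. The second arises from weighting by the sum of $d\mu^*/d\Lambda$ over the Poisson points. That sum has second moment $\int(d\mu^*/d\Lambda)^2d\Lambda\le\|\mu^*\|_{TV}$.

Hence one validation observation has information at most $\|\nu_X\|^2+\|\nu_U\|^2+o(1)\le1+o(1)$ as $\sigma\to0$, and the primary sample has none. Taking $\sigma_1$, then $\sigma$, then $|h|$ small keeps the path in any prescribed $\mathcal U$. Now (F3) applies with $m=N$. □

**Proof of Theorem 4.1.**

*Proof of (4.1).* Every sequence in $\mathcal C(\beta,M)$ has a subsequence converging to a parameter that satisfies (2.2). Also $N^{-11/20}=o(r_{n,N})$ and $\operatorname{Var}(C_n'\bar g)\le\Omega_n/N$. By Lemma 2.2, it suffices to show that
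$$A:=D_n'W_nD_n\ge I_\beta(L)/C$$
uniformly over the class, for large $N$. Since $I_\beta(L)=O(L^{3/2})$, we may assume $A\le L^2$.

Put $c=W_nD_n$, so that $D_n=V_nc+c/k$ and $A=c'V_nc+\|c\|^2/k$. Take $v=1$ and
$$d\nu=-e^{-L}(c'g)dQ,\qquad d\nu_X=-(c'g^X)dF_X,\qquad d\nu_U=-(c'g^U)dF_U .$$
Then $\|\nu\|^2\le e^{-L}A$ and $\|\nu_X\|^2+\|\nu_U\|^2\le A$. For $j\le k$, (A.3) equals $c_j/k$, whose modulus is at most $(A/k)^{1/2}$.

The moment bounds give a dyadic $s_0>0$, depending only on $M$, such that $|\varphi_\varepsilon(s_0)|\ge1/2$ and
$$|\varphi_X(w)|\ge1/2,\qquad 1/(2M)\le-\operatorname{Re}\ell''(w)\le C\qquad(|w|\le2s_0M). \tag{A.14}$$
For $s\in\{0,\pm s_0\}$, consider $\dot B(s,u)B(s,0)-\dot B(s,0)B(s,u)$. By (A.4), its modulus at grid points $u$ is at most $CL(e^{-L/2}+k^{-1/2})$. By the second moment bounds, it is Lipschitz in $u$ with constant $CL$. Both $k$ and $2^q$ exceed a positive power of $N$, and $L=O(\log N)$. Hence there is $c_1>0$ such that, with $\epsilon=e^{-c_1L}$,
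$$|\dot B(s,u)B(s,0)-\dot B(s,0)B(s,u)|\le\epsilon^4\qquad(|u|\le q). \tag{A.15}$$

Let $T=c_2\sqrt L$, with $c_2>0$ to be chosen; then $T\le q$ for large $N$. Let $T_*\le T$ be maximal such that $|\varphi_X|\ge\epsilon$ on $[-T_*,T_*]$. On this interval put $b=\widehat\nu_X/\varphi_X$ and $\eta=\varphi_X'/\varphi_X$. Divide (A.15) by $B(s,u)B(s,0)$ and use the lower bound on $|\varphi_U|$. The cases $s=0$ and $s=\pm s_0$ give
$$\widehat\nu_U/\varphi_U=-b+O(\epsilon^2), \tag{A.16}$$
$$b(w)-b(w-s\theta)+s\eta(w)=\zeta(s)+O(\epsilon^2), \tag{A.17}$$
whenever the arguments lie in $[-T_*,T_*]$. Here again $\zeta(s)=\dot B(s,0)/B(s,0)$.

On the interval in (A.14), $b$ is Lipschitz with constant $CL$. If $|\theta|\le\epsilon$, then (A.17) makes $\eta$ constant up to $O(\epsilon L)$ on $[0,s_0M]$, contradicting (A.14). We may therefore choose $s=\pm s_0$ so that $d:=s\theta\in[s_0\epsilon,s_0M]$.

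Adding (A.17) at $(s,w)$ and at $(-s,w-d)$, and comparing with the case $w=d$, yields
$$\eta(w)-\eta(w-d)=\eta(d)-\eta(0)+O(\epsilon^2).$$
Put $\varkappa=-\operatorname{Re}\eta(d)/d$, which lies in $[1/(2M),C]$ by (A.14). Iterating at most $T/d$ times, with total error $O(\epsilon T)=o(1)$, gives
$$\operatorname{Re}\eta(w)=-\varkappa w+O(1)\qquad(0\le w\le T_*). \tag{A.18}$$
Thus $\log|\varphi_X(w)|\ge-C(1+w^2)$ there, with $C$ independent of $c_2$. For small $c_2$ this implies $|\varphi_X(T_*)|>\epsilon$, so $T_*=T$.

Let $x_0\le x\le T$, where $x_0$ is a large constant, and put $j=\lfloor x/(3d)\rfloor$. For $0\le w\le x/3$, summing (A.17) and using (A.18) gives
$$\operatorname{Re}\{b(w+2jd)-2b(w+jd)+b(w)\}=sj\{\varkappa jd+O(1)\}.$$
The right side has modulus at least $x^2/C$. Squaring and integrating over $w$ gives $\int_0^x|b|^2\ge x^5/C$. Integration by parts now yields
$$\int_0^T|b(u)|^2(1+u)^{-2\beta}du\ge C^{-1}\int_{x_0}^T(1+x)^{4-2\beta}dx\ge I_\beta(L)/C .$$
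Since $f_U\le M$, Plancherel's identity and (A.16) give
$$2\pi MA\ge\int|\widehat\nu_U|^2\ge I_\beta(L)/C.$$
This proves (4.1).

*Proof of (4.2).* Let $f_0$ be the density with c.f.
$$\widehat f_0(u)=\tfrac12(1+u^2)^{-\beta/2}+\tfrac12(1+|u|)e^{-|u|}.$$
It is a mixture of a symmetrized gamma density and $2\pi^{-1}(1+x^2)^{-2}$. It is bounded, has finite variance, and satisfies $f_0(x)\ge\pi^{-1}(1+x^2)^{-2}$.

Put $T=2\sqrt L$ and $h=c_3r_{n,N}$, so that $hT^2\to0$. Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to 1 on $[-1,1]$ and to 0 off $[-2,2]$. Define $f_h$ by
$$\widehat f_h=\widehat f_0+\Delta,\qquad\Delta(u)=\widehat f_0(u)(e^{hu^2/2}-1)\chi(u/T).$$
The function $\Delta$ is $C^4$, since its first nonsmooth term at zero is a multiple of $|u|^5$. It is supported in $[-2T,2T]$, and $|\Delta^{(j)}(u)|\le Ch(1+|u|)^{2-\beta}$ for $j\le4$. Fourier inversion gives
$$(1+x^4)|f_h(x)-f_0(x)|\le ChT^2.$$
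For large $N$, $f_h$ is therefore a symmetric density with $f_h\le2f_0$ and $\widehat f_h\ge\widehat f_0$. By Plancherel's identity, its chi-square divergence from $f_0$ is at most
$$C\int(|\Delta|^2+|\Delta''|^2)\le Ch^2I_\beta(L).$$

Let $P_h$ be given by
$$\theta=(1+h)^{-1},\qquad X\sim\mathcal N(0,1+h),\qquad\varepsilon\sim\mathcal N(0,2-(1+h)^{-1}),\qquad U\sim f_h,$$
and let $P_0$ be the same with $h=0$. Both belong to $\mathcal C(\beta,M)$ if $M$ is large. Their validation laws have chi-square divergence at most $Ch^2I_\beta(L)$.

Under both parameters, $Y\sim\mathcal N(0,2)$ and $Z-Y/2$ is independent of $Y$. Under $P_0$, the density of $Z-Y/2$ is at least $C^{-1}(1+x^2)^{-2}$. Its two c.f.'s differ by
$$e^{-u^2/4}\widehat f_0(u)(e^{-hu^2/2}-1)\{1-\chi(u/T)\}.$$
The same Plancherel bound shows that the primary laws have chi-square divergence at most $Ch^2e^{-T^2/4}=Ch^2N/n$.

The Kullback–Leibler divergence between the laws of the full data is thus at most $CNh^2I_\beta(L)=Cc_3^2$, while the two slopes differ by at least $h/2$. For small $c_3$, Le Cam's two-point inequality gives (4.2). □

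## References

Ben-Moshe, D. (2021). Identification of linear regressions with errors in all variables. *Econometric Theory*, **37**. arXiv:1404.1473.

Bickel, P.J. and Ritov, Y. (1987). Efficient estimation in the errors in variables model. *Ann. Statist.*, **15**, 513–540.

Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli*, **11**, 309–340.

Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory*, **16**, 797–834.

Carroll, R.J. and Wand, M.P. (1991). Semiparametric estimation in logistic measurement error models. *J. Roy. Statist. Soc. B*, **53**, 573–585.

Chen, X., Hong, H. and Tarozzi, A. (2008). Semiparametric efficiency in GMM models with auxiliary data. *Ann. Statist.*, **36**, 808–843.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, **19**, 1257–1272.

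Feuerverger, A. and McDunnough, P. (1981). On the efficiency of empirical characteristic function procedures. *J. Roy. Statist. Soc. B*, **43**, 20–27.

Geng, P. and Koul, H.L. Weighted empirical minimum distance estimators in linear errors-in-variables regression models. Manuscript version.

Lee, L.-F. and Sepanski, J.H. (1995). Estimation of linear and nonlinear errors-in-variables models using validation data. *J. Amer. Statist. Assoc.*, **90**, 130–140.

Newey, W.K. (1988). Adaptive estimation of regression models via moment restrictions. *J. Econometrics*, **38**, 301–339.

Nghiem, L.H., Byrd, M.C. and Potgieter, C.J. (2020). Estimation in linear errors-in-variables models with unknown error distribution. *Biometrika*, **107**. arXiv:1812.00492.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica*, **18**, 375–389.

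Reiter, H. and Stegeman, J.D. (2000). *Classical Harmonic Analysis and Locally Compact Groups. 2nd Edition.* Oxford University Press.

Spiegelman, C. (1979). On estimating the slope of a straight line when both variables are subject to error. *Ann. Statist.*, **7**, 201–206.

van der Vaart, A.W. (1998). *Asymptotic Statistics.* Cambridge University Press.

van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Zhao, H., Liu, M. and Wang, T. (2026). Data fusion for errors-in-variables. arXiv:2610.07048.
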